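\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hg}{\hat g}

\title{Higher-Order Langevin Dynamics Turns\\ the Probability Flow ODE into DDPM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models can be sampled stochastically, as in DDPM, or with a deterministic probability flow ODE. For DDPM, a small population score error forces accurate samples and therefore limits memorization. For the ODE it does not. Higher-Order Langevin Dynamics (HOLD) has been proposed as a way to regularize the ODE, on the grounds that it low-pass filters the score. We identify what this regularization does to a given denoiser: as the order grows, the deterministic sampler of critically damped HOLD converges in total variation to DDPM. With $K$ steps, this holds for the whole trajectory, at an order polynomial in $K$ and the dimension, and the denoiser need not even be continuous. We also prove a version for the exactly solved ODE. As a consequence, a probability flow sampler attains the guarantee of DDPM from $L^2$ score accuracy alone, with no corrector steps and no condition on Jacobians. Its memorization rate is controlled by the excess population loss. No fixed order has this property: at order $n$, with $N$ training points in dimension $d$, an excess loss of $\tilde O(N^{-1/(nd)})$ can make almost every sample a copy.
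\end{abstract}

\section{Introduction}

Denoising diffusion models \citep{ho,song} generate data by repeatedly applying a learned denoiser at decreasing noise levels. They sometimes return their training samples \citep{carlini,somepalli}, which raises concerns about privacy and copyright. The minimizer of the empirical loss always does so, and the usual remedy is to stop training before reaching it \citep{bonnaire}. Behind this remedy is the expectation that a model with a good population loss will not copy.

Whether that expectation is justified depends on the sampler. For DDPM, the total variation error is controlled by the $L^2$ error of the score, under almost no assumptions \citep{chen-sde,benton,conforti}. For the probability flow ODE \citep{song} and its discretization DDIM \citep{ddim}, an $L^2$ bound is known to be insufficient \citep{li}. Existing total variation guarantees add stochastic corrector steps and a Lipschitz condition \citep{chen-ode}, or assume that the Jacobian of the score is accurate \citep{li}, or bound higher derivatives of the network \citep{huang}.

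A separate line of work changes the forward process by attaching a velocity \citep{dockhorn}, or a longer chain of auxiliary variables \citep{hold,nold}, to the data. Sterling, Bugallo and Tirer \citep{sbt} showed that the ODE of such a HOLD model passes the score through a low-pass filter whose order is the length of the chain. They observed less memorization at higher orders and asked what else the filtering viewpoint could achieve. Their identity leaves the law of the output undetermined, because the input of the filter depends on the trajectory. The other work closest to ours is TADA \citep{tada}. It shows that a momentum model can be driven by an ordinary denoiser applied to one linear statistic of the state (see also \citep{twins}). It also isolates a ``pseudo noise'' term in the ODE, and finds experimentally that this term acts somewhat like the noise of an SDE. Its authors leave open how the order controls this stochasticity.

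In this paper, we determine the law of the HOLD sampler at high order. First, we show that it converges to DDPM with the same denoiser, for a fixed number of steps (Theorem~\ref{thm:ddpm}) and in continuous time (Theorem~\ref{thm:ode}). The two standard diffusion samplers are thus the two ends of the HOLD family. Next, we obtain what is, to our knowledge, the first total variation guarantee for a probability flow sampler that assumes only an $L^2$-accurate score and a finite second moment, together with a bound on memorization (Theorem~\ref{thm:l2}). Finally, we show that the order has to grow for such a bound to hold (Proposition~\ref{prop:fixed}).

Any random algorithm can be made deterministic by storing its random numbers in the seed. The content of our results is that one time-invariant system, defined without reference to a step schedule, produces exactly the noise and the drift of DDPM. The idea that a large oscillator system can act as a heat bath goes back to Ford, Kac and Mazur \citep{fkm}; see \citep{sandberg} for a systems-theoretic account. There the bath is built to give white noise. Here it is dictated by critical damping.

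\section{Background}

\subsection{Denoisers, DDPM and memorization}

Let $X\in\R^d$ be a data point with $\E|X|^2<\infty$. For $a\in[0,1]$, let $\mu_a$ be the law of
\[
X_a=aX+\sqrt{a(1-a)}\,\beta,\qquad \beta\sim\cN(0,I_d).
\]
Then $X_a/\sqrt a$ is the usual variance preserving process at $\bar\alpha=a$, and generation runs from $a=0$ to $a=1$. We write the optimal denoiser as a drift \citep{follmer,lehec},
\[
g(z,a)=\frac{\E[X\mid X_a=z]-z}{1-a}.
\]
Replacing the conditional mean by a trained denoiser gives a learned drift $\hg$. Unless stated otherwise, $\hg$ is only assumed to be measurable.

We use $K$ steps, equally spaced in log signal-to-noise ratio. That is, $\delta=a_0<\dots<a_K=1-\delta$, and $\log\frac{a_j}{1-a_j}$ runs from $-\ell$ to $\ell$ with spacing $\kappa=2\ell/K$. We assume $\ell\ge1$ and $\kappa\le1$, and set $a_{-1}=0$ and $\Delta_j=a_j-a_{j-1}$. In these variables DDPM is
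\begin{equation}\label{eq:ddpm}
Y_0\sim\cN(0,\delta I_d),\qquad Y_j=Y_{j-1}+\Delta_j\,\hg(Y_{j-1},a_{j-1})+\sqrt{\Delta_j}\,\beta_j ,
\end{equation}
with independent standard Gaussians $\beta_j$. Indeed, $Y_j/\sqrt{a_j}$ is the sampler of \citep{ho} with reverse variance equal to the forward variance. The score error is
\begin{equation}\label{eq:eps}
\varepsilon^2=\sum_{j=1}^K\Delta_j\int|\hg(z,a_{j-1})-g(z,a_{j-1})|^2\,\mu_{a_{j-1}}(dz).
\end{equation}
This is the excess of the likelihood-weighted population denoising loss over its minimum.

We measure memorization as in \citep{bonnaire,sbt}. Let $d_1(z)$ and $d_2(z)$ be the distances from $z$ to its nearest and second nearest training points. For a threshold $\tau\in(0,1)$, a sample counts as a copy if it lies in
\[
\cM=\{z:\ d_1(z)<\tau\, d_2(z)\}.
\]

\subsection{Overview of HOLD}

The state of an order-$n$ model is a matrix $u\in\R^{n\times d}$. Its first row is the data variable, and its other rows are auxiliary. For $v\in\R^n$ and $z\in\R^d$, write $v\cdot u=u^Tv$ and $v\otimes z=vz^T$. We scale all variables so that the auxiliary rows start as independent standard Gaussians. The forward process is
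\[
du_t=Fu_t\,dt+\alpha^{-1/2}G\otimes dw_t,\qquad F=A-\tfrac12GG^T,\qquad G=\sqrt{2\xi}\,e_n,
\]
where $A=\sum_{i<n}\gamma_i(E_{i,i+1}-E_{i+1,i})$ is skew-symmetric. As in \citep{sbt}, $\alpha\in(0,1]$ is the ratio of the initial auxiliary variance to the stationary variance.

We use the critically damped parameters of \citep{nold}, for which $F$ has a single eigenvalue. Rescaling time does not affect our statements, so we take
\[
\gamma_{n-i}=\sqrt{\frac{n^2-i^2}{4i^2-1}},\qquad \xi=n,\qquad\text{so that}\qquad\det(sI-F)=(s+1)^n .
\]
Define
\begin{gather*}
m_t=e^{Ft}e_1,\qquad h(t)=G\cdot m_t,\\
W_t=\int_0^te^{Fr}GG^Te^{F^Tr}dr=I-e^{Ft}e^{F^Tt},\qquad \Sigma_t=I+(\alpha^{-1}-1)W_t .
\end{gather*}
Given $X$, the state $u_t$ is Gaussian with mean $m_t\otimes X$ and independent columns of covariance $\Sigma_t-m_tm_t^T$. By Cramer's rule, $h(t)$ is a multiple of $t^{n-1}e^{-t}$. It is the low-pass filter of \citep{sbt}. Since $\frac{d}{dt}|m_t|^2=-h(t)^2$, the function $h^2$ integrates to one, so it is the Gamma density with shape $2n-1$ and rate $2$.

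Samples are generated by the probability flow ODE
\begin{equation}\label{eq:pf}
\frac{du}{dt}=Fu-\frac1{2\alpha}GG^TS(u,t),
\end{equation}
run backward in time, where $S$ approximates the score of $u_t$. Only the last row of $S$ is used. Below, $C$ denotes constants that depend only on $\alpha$, and $\TV$ and $\KL$ between random variables refer to their laws.

\section{Theoretical Analysis}

We first reduce the sampler to the geometry of a curve. We then find its limit and draw the consequences for memorization.

\subsection{In HOLD the order only selects a curve}

Let $T_t$ solve $\dot T=-T\,(F+\frac1{2\alpha}GG^T\Sigma_t^{-1})$ with $T_0=I$. Put
\[
c(t)=T_tm_t,\qquad a(t)=|c(t)|^2 .
\]

\begin{lemma}\label{lem:curve}
We have $T_t^TT_t=\Sigma_t^{-1}$, and $a(t)$ decreases strictly from $1$ to $0$. The score of $u_t$ is
\begin{equation}\label{eq:score}
S(u,t)=-\Sigma_t^{-1}u+\Sigma_t^{-1}m_t\otimes g\big(z,a(t)\big),\qquad z=(\Sigma_t^{-1}m_t)\cdot u .
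\end{equation}
Replace $g$ by $\hg$ in \eqref{eq:score}, and write $c_a$ for $c(t)$ at the time when $a(t)=a$. In the variable $U=T_tu$, the ODE \eqref{eq:pf} becomes
\begin{equation}\label{eq:curve}
dU_a=dc_a\otimes\hg(Z_a,a),\qquad Z_a=c_a\cdot U_a .
\end{equation}
At $a=1$, the vector $Z_a$ is the data variable.
\end{lemma}

The proof is in Appendix~\ref{pf:curve}. The reduction \eqref{eq:score} to one statistic is due to \citep{tada}, and it is the parametrization studied throughout this paper. It allows the same denoiser to be used at every order. The lemma also applies to the empirical distribution, with freshly drawn auxiliary variables. The exact empirical score therefore gives the same marginals for $Z_a$, and copies the training set, at every order. What the order changes is the response to an imperfect score.

Holding $\hg$ fixed during each step and solving the remaining linear equation exactly gives the \emph{order-$n$ sampler}. With $c_j=c_{a_j}$ on the grid, it is
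\begin{equation}\label{eq:hold}
U_0=\zeta,\qquad U_j=U_{j-1}+(c_j-c_{j-1})\otimes\hg(Z_{j-1},a_{j-1}),\qquad Z_j=c_j\cdot U_j .
\end{equation}
Its output is $Z_K$. The only randomness is the standard Gaussian seed $\zeta\in\R^{n\times d}$, which corresponds to the prior $\cN(0,\Sigma_t)$ at the starting time. For $n=1$ we have $c_a=\sqrt a$, and \eqref{eq:hold} is an Euler scheme for the usual probability flow ODE.

\subsection{At high order the sampler is DDPM}

The next lemma is the main estimate. It says that each point of the curve is nearly orthogonal to all the motion of the curve that comes later in generation.

\begin{lemma}\label{lem:delay}
For every $t\ge0$ and every integer $1\le q\le n/5000$, there is $\bar c\in\R^n$ such that
\[
|c(t)-\bar c|\le\Big(\int_t^{t+100q}h^2\Big)^{1/2}+Ce^{-q/4},\qquad
\sup_{0\le r\le t}\big|\bar c\cdot(c(r)-c(t))\big|\le C\sqrt{nt}\,e^{-q/4}.
\]
\end{lemma}

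Appendix~\ref{pf:delay} proves this with the Laplace transform. The mechanism is a delay. The data take time about $n$ to reach the damped end of the chain, whereas a slowly varying signal injected at that end takes time about $2n$ to come back. The sampler therefore never meets the same slow component of its seed twice. Since $h^2=O(n^{-1/2})$, both errors in the lemma are small when $t=O(n)$ and $q$ is a large multiple of $\log n$.

Our bounds are stated in terms of
\[
\theta=K\,(\ell/n)^{1/4}\sqrt{\log 2n}.
\]

\begin{theorem}\label{thm:ddpm}
Let $\hg$ be any measurable drift, and let $\Lambda^2=\sum_{j=1}^K\Delta_j\,\E|\hg(Y_{j-1},a_{j-1})|^2$. The order-$n$ sampler \eqref{eq:hold} and DDPM \eqref{eq:ddpm} satisfy
\[
\TV\big((Z_0,\dots,Z_K),\,(Y_0,\dots,Y_K)\big)\le C\,\theta\,(\sqrt d+\Lambda).
\]
If $n\le K$, the left side equals $1$.
\end{theorem}

The proof is in Appendix~\ref{pf:ddpm}. For bounded $d$ and $\Lambda$, an order polynomial in $K$ is thus both necessary and sufficient.

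Orthogonality of the increments of the curve accounts for both differences between the ODE and DDPM. It makes the terms $(c_j-c_{j-1})\cdot\zeta$ independent, which supplies the noise. It also doubles the drift. The coefficient of the newest evaluation of $\hg$ in $Z_j$ is
\begin{equation}\label{eq:double}
c_j\cdot(c_j-c_{j-1})=\tfrac12\big(\Delta_j+|c_j-c_{j-1}|^2\big).
\end{equation}
For short steps on a smooth curve this is about $\Delta_j/2$, the factor one half of the probability flow ODE. For orthogonal increments it is $\Delta_j$.

The limit does not depend on taking fewer steps than the order. It persists when the ODE is solved exactly, provided that the drift is regular.

\begin{theorem}\label{thm:ode}
Let $\alpha=1$ and $L\ge1$. Suppose that $|\hg(0,0)|\le L$ and
\[
|\hg(z,a)-\hg(z',a')|\le L\big(|z-z'|+|a-a'|^{1/2}\big)\qquad\text{on }\R^d\times[0,1].
\]
Let $Z$ solve \eqref{eq:curve} on $[0,1]$ from a standard Gaussian seed. Let $Y$ solve the reverse SDE $dY_a=\hg(Y_a,a)\,da+dB_a$ from $0$. Then, at $a=1$,
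\[
\TV(Z_1,Y_1)\le d\,e^{CL^2}n^{-1/75}.
\]
\end{theorem}

The proof is in Appendix~\ref{pf:ode}. We have not optimized the exponent. At each finite order, the input of the denoiser follows a differentiable path. As the order grows, that path approaches a diffusion. In this sense HOLD regularizes by presenting the denoiser with white noise.

\subsection{High order ties memorization to the population loss}

\subsubsection{An $L^2$-accurate score is enough}

\begin{theorem}\label{thm:l2}
Let the data distribution have a finite second moment, and put $\cE=\E|X|^2+d\ell$. For every measurable $\hg$, the output of the order-$n$ sampler satisfies
\begin{equation}\label{eq:tv}
\TV(Z_K,\mu_{1-\delta})\le(1+C\theta)\,\frac{\varepsilon}{2}+C\big(\sqrt{\kappa+\delta}+\theta\big)\sqrt{\cE}.
\end{equation}
Moreover, for every fixed training set, on which $\hg$ may depend arbitrarily,
\begin{equation}\label{eq:mem}
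\mathbb P(Z_K\in\cM)\le 2\,\mu_{1-\delta}(\cM)+3\,\varepsilon^2+C(\kappa+\delta+\theta)\,\cE .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{pf:l2}. The terms in $\kappa$ and $\delta$ are the discretization and initialization errors of DDPM, and we bound them by the martingale argument of \citep{benton,conforti}. For $\delta\le\varepsilon^2/\cE$, error $O(\varepsilon)$ needs $K=O(\cE\ell/\varepsilon^2)$ denoiser calls, which is nearly linear in $d$, and an order polynomial in $\cE$ and $1/\varepsilon$. The score error carries no factor of the dimension or of a Lipschitz constant. In \eqref{eq:mem}, $\mu_{1-\delta}(\cM)$ is the rate at which slightly noised held-out data would be flagged as copies.

\subsubsection{No fixed order is enough}

The following example uses Gaussian data, for which $g=0$ and there is no discretization error.

\begin{proposition}\label{prop:fixed}
Fix $n,d\ge1$. Draw $N$ training points from $\cN(0,I_d)$, and take $\delta=N^{-3/d}$ and $K=\lceil\log^3N\rceil$. There is a drift $\hg$, depending on the training set, with
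\[
\varepsilon^2=O\big(N^{-1/(nd)}\log^6N\big),
\]
for which the following hold as $N\to\infty$, with probabilities taken over the training set and the seed.
\begin{enumerate}
\item At order $n$, $\mathbb P(Z_K\in\cM)\to1$.
\item At order $\lceil\log^{20}N\rceil$, with the same drift and steps, $\mathbb P(Z_K\in\cM)\to\tau^d$. This is also the limit for a fresh data point.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{pf:fixed}. After level $a$, the seed moves the order-$n$ sample by only $O((1-a)^{n/(2n-1)})$, while the noise of DDPM moves it by about $(1-a)^{1/2}$. A push toward a training point whose size lies between these two scales costs almost no loss and survives to the end. The gap between the exponents closes as $n$ grows.

\section{Conclusion}

Critically damped HOLD interpolates between the probability flow ODE, at order one, and DDPM, at infinite order. At high order it inherits the robustness of DDPM to score errors, including a bound on memorization in terms of the population loss. The same theorems limit what can be expected from it: for a given denoiser, a very high order offers no protection beyond that of DDPM. For the design of forward processes, the proof points to the delay of the filter as the useful property.

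The results have limitations. The orders required by our bounds are far larger than those used in practice, and we report no experiments. We analyze sampling with a given denoiser, so we do not explain the differences in training seen in \citep{sbt} at orders two and three. The network must have the form \eqref{eq:score}. This form contains the optimal score, but it excludes general networks that read the whole state, and hence the whole seed. Theorem~\ref{thm:ode} is proved only for $\alpha=1$, with a constant exponential in $L^2$.

\appendix
\section{Technical Proofs}

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Proof of Lemma \ref{lem:curve}}\label{pf:curve}

\begin{proof}
We have $\dot\Sigma=F\Sigma+\Sigma F^T+\alpha^{-1}GG^T$ and $\Sigma_0=I$. Hence $T\Sigma T^T$ has zero derivative and equals $I$, so $T^TT=\Sigma^{-1}$. In particular $\|T\|\le1$. Differentiating $c=Tm$ gives
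\begin{equation}\label{eq:cdot}
\dot c=-\frac1{2\alpha}\,(G\cdot\Sigma^{-1}m)\,TG,\qquad \dot a=-\frac1\alpha\,(G\cdot\Sigma^{-1}m)^2 .
\end{equation}
The function $a$ is analytic and nonincreasing, with $a(0)=1$ and $a(t)\le|m_t|^2\to0$. It is therefore strictly decreasing.

Given $X$, the matrix $U=T_tu_t$ has mean $c\otimes X$ and column covariance $I-cc^T$. Thus $c\cdot U$ has law $\mu_a$, and the components of $U$ orthogonal to $c$ are standard Gaussians independent of it. The density of $U$ relative to the standard Gaussian is therefore the density of $\mu_a$ relative to $\cN(0,aI_d)$, evaluated at $z=c\cdot U$. By Tweedie's formula, the logarithmic gradient of the latter is
\[
\frac{a\,\E[X\mid X_a=z]-z}{a(1-a)}+\frac za=g(z,a).
\]
The score of $U$ is $-U+c\otimes g$, and multiplying by $T^T$ gives \eqref{eq:score}.

Insert \eqref{eq:score}, with $\hg$ in place of $g$, into \eqref{eq:pf} and differentiate $Tu$. The terms linear in $u$ cancel by the definition of $T$. What remains is $\dot c\otimes\hg$, by \eqref{eq:cdot}. At $t=0$ we have $T=I$ and $c=e_1$, which gives the last claim.
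\end{proof}

\subsection{Proof of Lemma \ref{lem:delay}}\label{pf:delay}

\begin{proof}
We first find $y\in\R^n$ with
\begin{equation}\label{eq:y}
|y-m_t|^2\le\int_t^{t+100q}h^2,\qquad y\cdot W_ty\le2e^{-q/2}.
\end{equation}

\emph{Construction.} Since $F+F^T=-GG^T$ and $F$ is stable, $\int_0^\infty e^{F^Tr}GG^Te^{Fr}dr=I$. The map $\phi\mapsto\int_0^\infty e^{F^Tr}G\,\phi(r)\,dr$ is therefore a contraction from $L^2$ to $\R^n$, and it sends $h(t+\cdot)$ to $m_t$.

Let $\chi$ be the distribution function of a sum of $q$ independent uniform variables on $[0,100]$. Then $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[100q,\infty)$, and $\|\chi^{(j)}\|_\infty\le0.02^j$ for $j\le q$. Let $y$ be the image of $\phi(r)=\chi(r)h(t+r)$. The first bound in \eqref{eq:y} follows.

\emph{The all-pass filter.} By the matrix determinant lemma, the function $k_F(r)=G\cdot e^{Fr}G\;\mathbf 1_{r\ge0}$ has Laplace transform $1-R(s)$, where
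\begin{equation}\label{eq:R}
R(s)=\frac{\det(sI+F^T)}{\det(sI-F)}=\Big(\frac{s-1}{s+1}\Big)^n,\qquad
|R(s)|^2\le\exp\Big(-\frac{4n\operatorname{Re}s}{|s+1|^2}\Big)\quad(\operatorname{Re}s>0).
\end{equation}
Let $\check\phi(r)=\phi(-r)$, which vanishes for $r>0$. For $r>0$,
\[
G\cdot e^{F^Tr}y=(k_F*\check\phi)(r)=(k_F*\check\phi-\check\phi)(r).
\]
The integral of the square of this function over $[0,t]$ is $y\cdot W_ty$.

Put $\rho=q/n$, $H(r)=e^{\rho r}h(r)\mathbf 1_{r\ge0}$ and $\psi(r)=\chi(r)H(t+r)$. Insert the weight $e^{2\rho(t-r)}$, which is at least one on $[0,t]$, and extend the integral to $\R$. Plancherel's theorem gives
\begin{equation}\label{eq:planch}
y\cdot W_ty\le\frac1{2\pi}\int|R(\rho+i\omega)|^2\,|\hat\psi(\omega)|^2\,d\omega .
\end{equation}
The Gamma moment generating function gives $\|\psi\|_2^2\le\|H\|_2^2=(1-\rho)^{-(2n-1)}\le e^{2.1q}$.

\emph{Low frequencies.} For $|\omega|\le\frac12$ we have $|\rho+i\omega+1|^2\le\frac43$, so $|R|^2\le e^{-3q}$. These frequencies contribute at most $e^{-0.9q}$ to \eqref{eq:planch}.

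\emph{High frequencies.} The function $|\hat H(\omega)|^2$ is proportional to $((1-\rho)^2+\omega^2)^{-n}$. Its moments are Beta integrals, and for $j\le q$ they give
\[
\frac{\|H^{(j)}\|_2^2}{\|H\|_2^2}=(1-\rho)^{2j}\prod_{i=1}^j\frac{2i-1}{2n-2i-1}\le\Big(\frac{2q}n\Big)^j\le0.02^{2j}.
\]
By Leibniz's rule, $\|\psi^{(q)}\|_2\le0.04^q\|H\|_2$. Since $|R|\le1$, the frequencies $|\omega|>\frac12$ contribute at most
\[
4^q\|\psi^{(q)}\|_2^2\le(0.0064\,e^{2.1})^q\le e^{-q}.
\]
This proves \eqref{eq:y}.

\emph{Transfer to the curve.} For $0\le r\le t$, let $y_r=e^{F^T(t-r)}y$ and $p_r=T_r^{-T}y_r$. Set $\bar c=p_t=T_t\Sigma_ty$. Then
\[
|c(t)-\bar c|\le|m_t-\Sigma_ty|\le|m_t-y|+\alpha^{-1}|W_ty| .
\]
As $0\preceq W_t\preceq I$, we have $|W_ty|^2\le y\cdot W_ty$, and the first claim follows.

The product $p_r\cdot c(r)=y_r\cdot m_r=y\cdot m_t$ does not depend on $r$. Hence $\bar c\cdot(c(r)-c(t))=(p_t-p_r)\cdot c(r)$. The equation for $T$ gives $\dot p_r=\frac1{2\alpha}(G\cdot y_r)\,T_rG$. Using $|G|^2=2n$ and Cauchy--Schwarz,
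\[
|p_t-p_r|\le\frac{\sqrt{2nt}}{2\alpha}\,(y\cdot W_ty)^{1/2}.
\]
Since $|c(r)|\le1$, the second claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ddpm}}\label{pf:ddpm}

\begin{proof}
Put $c_{-1}=0$. For $0\le i,j\le K$, define
\[
v_j=\frac{c_j-c_{j-1}}{\sqrt{\Delta_j}},\qquad \Gamma_{ij}=v_i\cdot v_j .
\]
For the upper bound we may assume that $\theta$ is below a small constant, since otherwise it is trivial. Then $n$ is large and $\ell\le K\le n^{1/4}$.

\emph{Step 1: location of the grid.} Let $\bar a(t)=|m_t|^2=\int_t^\infty h^2$. The Sherman--Morrison formula gives
\[
\frac a{1-a}=m\cdot(\Sigma-mm^T)^{-1}m,\qquad \frac{\bar a}{1-\bar a}=m\cdot(I-mm^T)^{-1}m .
\]
Since $W_t\preceq I-mm^T$, the matrix $\Sigma-mm^T$ lies between $I-mm^T$ and $\alpha^{-1}(I-mm^T)$. Therefore, for every order and every $t>0$,
\begin{equation}\label{eq:odds}
\alpha\,\frac{\bar a}{1-\bar a}\le\frac a{1-a}\le\frac{\bar a}{1-\bar a}.
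\end{equation}

Let $a(t_j)=a_j$. By \eqref{eq:odds}, both tails of the Gamma density $h^2$ at $t_j$ have mass at least $\alpha e^{-\ell}/2$. The Chernoff bound then gives $|t_j-n|\le C\sqrt{n\ell}$. Because
\begin{equation}\label{eq:logh}
(\log h^2)'(t)=2(n-1-t)/t,
\end{equation}
$h^2$ varies by at most a constant factor within distance $\sqrt{n/\ell}$ of $t_j$. Both $\bar a(t_j)$ and $1-\bar a(t_j)$ are thus at least $h(t_j)^2\sqrt{n/\ell}/C$.

Take $q=\lceil8(\ell+\log n)\rceil$, so that $100q\le\sqrt{n/\ell}$. Using \eqref{eq:odds} again,
\[
\int_{t_j}^{t_j+100q}h^2\le Cq\sqrt{\ell/n}\;a_j(1-a_j).
\]
Lemma~\ref{lem:delay} now gives decompositions $c_i=\bar c_i+r_i$ with
\begin{equation}\label{eq:dec}
|r_i|^2\le Cq\sqrt{\ell/n}\;a_i(1-a_i),\qquad |\bar c_i\cdot(c_j-c_i)|\le Ce^{-2\ell}/n\quad(j\ge i).
\end{equation}
Set $\bar c_{-1}=r_{-1}=0$.

\emph{Step 2: the Gram matrix.} At both endpoints $a$ of the $i$th interval, $\Delta_i\ge\kappa\,a(1-a)/e$. In particular $\Delta_i\ge e^{-\ell}/(CK)$. Since $\kappa=2\ell/K$ and $q\le C\ell\log n$, \eqref{eq:dec} gives
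\[
\frac{|r_i|^2+|r_{i-1}|^2}{\Delta_i}\le\frac{Cq\sqrt{\ell/n}}{\kappa}\le\frac{C\theta^2}K .
\]
Also, $|c_i-c_{i-1}|^2=\Delta_i-2c_{i-1}\cdot(c_i-c_{i-1})$. The second part of \eqref{eq:dec} therefore yields
\[
\Gamma_{ii}-1=-\frac{2\,r_{i-1}\cdot v_i}{\sqrt{\Delta_i}}+O(K/n),\qquad
\Gamma_{ij}=\frac{(r_i-r_{i-1})\cdot v_j}{\sqrt{\Delta_i}}+O(K/n)\quad(j>i).
\]
For any vector $x$, $\sum_j(x\cdot v_j)^2\le\|\Gamma\|\,|x|^2$. Summing first over $j$ and then over $i$,
\[
\|\Gamma-I\|_F^2\le C\theta^2\|\Gamma\|+CK^4/n^2\le C\theta^2\big(1+\|\Gamma-I\|_F\big).
\]
For small $\theta$ this implies
\begin{equation}\label{eq:gram}
\|\Gamma-I\|_F\le C\theta\le\tfrac15 .
\end{equation}

\emph{Step 3: the two recursions.} Describe a path by its normalized increments $z_j=(Z_j-Z_{j-1})/\sqrt{\Delta_j}$, with $Z_{-1}=0$. Let $\hat f_0=0$ and $\hat f_j=\sqrt{\Delta_j}\,\hg(Z_{j-1},a_{j-1})$. Each $\hat f_j$ is a function of $z_0,\dots,z_{j-1}$.

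From \eqref{eq:hold}, $U_{j-1}=\zeta+\sum_{i<j}v_i\otimes\hat f_i$ and
\[
Z_j-Z_{j-1}=(c_j-c_{j-1})\cdot U_{j-1}+c_j\cdot(U_j-U_{j-1}).
\]
Together with \eqref{eq:double}, this gives
\begin{equation}\label{eq:rec}
z=w+M\hat f(z),\qquad w=(v_j\cdot\zeta)_j\sim\cN(0,\Gamma\otimes I_d).
\end{equation}
Here $M$ is lower triangular, with $M_{ji}=\Gamma_{ji}$ for $i<j$ and $M_{jj}=(1+\Gamma_{jj})/2$. In particular $\|M-I\|\le\|\Gamma-I\|_F$. DDPM is the same recursion with $\Gamma=M=I$.

Let $Z'$ be the path obtained from \eqref{eq:rec} by keeping $M$ and taking $w$ standard Gaussian. The paths $Z$ and $Z'$ are the same measurable function of their inputs. By \eqref{eq:gram},
\[
\KL\big(\cN(0,\Gamma\otimes I_d)\,\|\,\cN(0,I)\big)=\tfrac d2\big(\operatorname{tr}(\Gamma-I)-\log\det\Gamma\big)\le\tfrac d2\|\Gamma-I\|_F^2 .
\]
Pinsker's inequality gives
\begin{equation}\label{eq:zz}
\TV(Z,Z')\le C\theta\sqrt d .
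\end{equation}
Given the past, the normalized increments of $Y$ and of $Z'$ are Gaussian with identity covariance. Their means are $\hat f_j$ and $(M\hat f)_j$, respectively. By the chain rule,
\[
\KL(Y\|Z')=\tfrac12\,\E_Y|(M-I)\hat f|^2\le C\theta^2\Lambda^2 .
\]
Pinsker's inequality and \eqref{eq:zz} prove the upper bound.

If $n\le K$, the $K+1$ vectors $v_j$ are linearly dependent, so $w$ lies in a proper subspace. The map $z\mapsto z-M\hat f(z)$ is a composition of measurable shears and preserves Lebesgue measure. The HOLD path therefore lies in a null set, while the DDPM path has a density.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ode}}\label{pf:ode}

\begin{proof}
In this proof the subscripts of $c$, $Z$ and $Y$ are levels in $[0,1]$, and $c_0=0$. We may assume that $n$ is large. Put $\eta=n^{-1/5}$ and $\rho=n^{-1/2}$. Since $\alpha=1$, we have $T_t=e^{-At}$ and $\dot c=-\frac12h(t)e^{-At}G$. The curve has finite length, so \eqref{eq:curve} is well posed. It is equivalent to
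\begin{equation}\label{eq:volt}
Z_a=\Xi_a+\int_0^a\hg(Z_b,b)\,(c_a\cdot dc_b),\qquad \Xi_a=c_a\cdot\zeta .
\end{equation}
From \eqref{eq:logh} and $\int h^2=1$,
\begin{equation}\label{eq:htail}
h(t)^2\le C\rho\,e^{-4\rho|t-n|}.
\end{equation}
Apply Lemma~\ref{lem:delay} with $q=\lceil8\log n\rceil$ when $t\le3n$, and use $|c(t)|\le Ce^{-\sqrt n}$ when $t>3n$. This gives $|c_a\cdot c_b-\min(a,b)|\le C\eta$ for all $a,b$. Write $c[I]$ for the increment of the curve over an interval $I\subset[0,1]$. Then
\begin{equation}\label{eq:white}
\big|\,c[I]\cdot c[J]-|I\cap J|\,\big|\le C\eta .
\end{equation}

\emph{Step 1: stability, uniformly in $n$.} Let $k(t)=\frac12G\cdot e^{At}G$. This function is even, and $k(0)=n$. By Sherman--Morrison and \eqref{eq:R}, its Laplace transform is $\tilde k=(1-R)/(1+R)$. Hence
\[
|\tilde k-1|^2=4\operatorname{Re}\tilde k\;\frac{|R|^2}{1-|R|^2}.
\]
On the line $s=\rho+i\omega$, the last fraction is at most $1/(e^x-1)$, where $x=4\sqrt n/|s+1|^2$. This is at most $C|s|^2/\sqrt n$: use $x\ge\sqrt n/|s|^2$ when $|s|\ge1$, and $x\ge\sqrt n$ with $|s|^2\ge1/n$ otherwise. Fourier inversion for $k(t)e^{-\rho|t|}$ gives $\int\operatorname{Re}\tilde k\,d\omega=\pi n$. It follows that
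\begin{equation}\label{eq:kint}
\int|\tilde k(s)|^2\,|s|^{-2}\,d\omega\le C/\rho .
\end{equation}

Fix $a$, and let $f$ be $h$ restricted to the times at which $a(t)\le a$. Then $c_a\cdot e^{-At}G=(k*f)(t)$. The functions $e^{\pm\rho(t-n)}|f(t)|$ are log-concave. By \eqref{eq:htail}, they have total variation at most $C\rho^{1/2}$ and integral at most $C\rho^{-1/2}$. Their Fourier transforms are thus bounded by $C\rho^{1/2}/|s|$.

Split $k$ into its parts on $t>0$ and $t<0$. Apply Plancherel's theorem to their convolutions with $f$, using the weights $e^{-\rho(t-n)}$ and $e^{\rho(t-n)}$ respectively. With \eqref{eq:kint}, this gives
\[
\int(c_a\cdot e^{-At}G)^2\,e^{-2\rho|t-n|}\,dt\le C .
\]
Let $\nu$ be the image of $h(t)^2e^{2\rho|t-n|}dt$ under $t\mapsto a(t)$. Cauchy--Schwarz shows that, for every function $\phi$,
\begin{equation}\label{eq:cs}
\Big|\int_0^a\phi_b\,(c_a\cdot dc_b)\Big|^2\le C\int_0^a|\phi|^2d\nu .
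\end{equation}
Splitting according to whether $e^{2\rho|t-n|}\le|I|^{-1/2}$, and using \eqref{eq:htail}, gives $\nu(I)\le C|I|^{1/2}$.

Let $Z$ and $Z'$ solve \eqref{eq:volt} with inputs $\Xi$ and $\Xi'$. Then \eqref{eq:cs} and Gronwall's inequality give
\begin{equation}\label{eq:stab}
\big|(Z_a-Z'_a)-(\Xi_a-\Xi'_a)\big|^2\le e^{CL^2}\int_0^a|\Xi-\Xi'|^2d\nu .
\end{equation}

\emph{Step 2: a coupling.} Divide $[0,1]$ into $P=\lceil\eta^{-2/5}\rceil$ equal intervals. The normalized increments of $\Xi$ have covariance $\Gamma\otimes I_d$, where $\|\Gamma-I\|\le C\eta P^2\le C\eta^{1/5}$ by \eqref{eq:white}. Multiply them by $\Gamma^{-1/2}$ to define the normalized increments of a Brownian motion $B$, and fill in with independent bridges. Then
\[
\sup_a\E|\Xi_a-B_a|^2\le Cd\,(\eta^{2/5}+1/P+\eta)\le Cd\,\eta^{2/5}.
\]

Drive $Y$ by this $B$ and put $\phi_b=\hg(Y_b,b)$. Standard moment bounds give $\E|\phi_b|^2\le de^{CL}$ and $\E|\phi_b-\phi_{b'}|^2\le de^{CL}|b-b'|$. The process $Y$ solves \eqref{eq:volt} with input
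\[
\Xi'_a=B_a+\int_0^a\phi_b\,(db-c_a\cdot dc_b).
\]
Freeze $\phi$ at the left endpoints of the $P$ intervals. By \eqref{eq:cs}, the resulting change in the integral has mean square at most $de^{CL}/P$. By \eqref{eq:white}, the frozen integral has mean square at most $de^{CL}(P\eta)^2$. Now \eqref{eq:stab} yields
\begin{equation}\label{eq:w2}
\sup_a\E|Z_a-Y_a|^2\le d\,e^{CL^2}\eta^{2/5}.
\end{equation}

\emph{Step 3: total variation.} Following an idea of \citep{fp}, we use the noise of a short last interval. Let $\Delta=\eta^{4/15}$, $I=[1-\Delta,1]$, $v=c[I]/|c[I]|$ and $\beta=v\cdot\zeta$. The vector $\beta$ is standard Gaussian and independent of $\zeta^\perp=\zeta-v\otimes\beta$. By \eqref{eq:white} and the bound on $\nu(I)$,
\[
c_1\cdot v=\sqrt\Delta\,\big(1+O(\eta/\Delta)\big),\qquad
\int_0^1(c_a\cdot v)^2\,d\nu\le C\big(\eta^2/\Delta+\Delta^{3/2}\big)\le C\Delta^{3/2}.
\]
Fix $\zeta^\perp$, and let $V$ be the value of $Z_1$ at $\beta=0$. By \eqref{eq:stab},
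\[
Z_1=V+\sqrt\Delta\,\big(\beta+\psi(\beta)\big),\qquad\psi(0)=0,\qquad\operatorname{Lip}\psi\le\lambda:=e^{CL^2}\Delta^{1/4}.
\]
We may assume $d\lambda\le\frac12$, since otherwise the theorem is trivial. The map $x\mapsto x+\psi(x)$ is then a bi-Lipschitz bijection. The pullback of the standard Gaussian under it has density, relative to that Gaussian, at least
\[
e^{-2\lambda|x|^2}(1-\lambda)^d\ge1-2\lambda|x|^2-d\lambda .
\]
Hence $\TV(\beta+\psi(\beta),\beta)\le3d\lambda$, and $Z_1$ is within $3d\lambda$ of $\mathrm{Law}(V)*\cN(0,\Delta I_d)$.

By Girsanov's theorem, $Y_1$ is within $(de^{CL}\Delta)^{1/2}$ of $\mathrm{Law}(Y_{1-\Delta})*\cN(0,\Delta I_d)$. The two convolutions are within $\E|V-Y_{1-\Delta}|/\sqrt\Delta$ of each other. Write
\[
V-Y_{1-\Delta}=(Z_1-Y_1)+\big(B_1-B_{1-\Delta}-\sqrt\Delta\,\beta\big)+\int_I\phi_b\,db-\sqrt\Delta\,\psi(\beta).
\]
We have $\Xi_1-\Xi_{1-\Delta}=|c[I]|\,\beta$ and $|c[I]|^2=\Delta+O(\eta)$. The coupling of Step 2 and \eqref{eq:w2} therefore give
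\[
\frac{\E|V-Y_{1-\Delta}|}{\sqrt\Delta}\le\sqrt d\,e^{CL^2}\big(\eta^{1/5}\Delta^{-1/2}+\Delta^{1/4}\big).
\]
Both terms in parentheses equal $\eta^{1/15}=n^{-1/75}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:l2}}\label{pf:l2}

\begin{proof}
Since $\cE\ge1$, we may assume that $\theta$ is small and that $\varepsilon$ is finite. Then \eqref{eq:gram} and \eqref{eq:zz} apply.

Realize $X_a$ as $aX+B^\circ_a$, with an independent Brownian bridge $B^\circ$. In its own filtration this process solves $dX_a=g(X_a,a)\,da+dB_a$ on $[0,1)$ \citep{follmer,lehec}. Its drift is the projection onto that filtration of the martingale $X-B^\circ_a/(1-a)$. The drift is therefore a martingale, and $J(a)=\E|g(X_a,a)|^2$ is nondecreasing, with
\[
J(a)\le\E|X|^2+d\,\frac{a}{1-a},\qquad\text{and hence}\qquad\sum_{j=1}^K\Delta_jJ(a_{j-1})\le\cE .
\]

Let $\mathbf X=(X_{a_0},\dots,X_{a_K})$, and let $Y^g$ be DDPM with the true drift. Girsanov's theorem and the orthogonality of martingale increments give
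\[
2\,\KL(\mathbf X\|Y^g)\le\int_0^\delta J+\sum_{j=1}^K\Delta_j\big(J(a_j)-J(a_{j-1})\big).
\]
We have $\Delta_j\le e\kappa(1-a_j)$ for $j\ge1$. Summation by parts gives
\[
\sum_{j=1}^K(1-a_j)\big(J(a_j)-J(a_{j-1})\big)\le\delta J(1-\delta)+\sum_{j=1}^K\Delta_jJ(a_{j-1})\le2\cE .
\]
Thus $\KL(\mathbf X\|Y^g)\le C(\kappa+\delta)\cE$.

Define $f$ from $g$ as $\hat f$ was defined from $\hg$ in Appendix~\ref{pf:ddpm}. Along $\mathbf X$, we have $\E|f|^2\le\cE$ and $\E|f-\hat f|^2=\varepsilon^2$. For $j\ge1$, the martingale property shows that the $j$th normalized increment of $\mathbf X$ has conditional mean $f_j$. Expanding the Gaussian transition densities of $Y^g$ and $Z'$ therefore gives
\begin{align*}
\KL(\mathbf X\|Z')&=\KL(\mathbf X\|Y^g)+\tfrac12\E|f-M\hat f|^2\\
&\le C(\kappa+\delta)\cE+\tfrac12\big(\|M\|\,\varepsilon+\|M-I\|\sqrt\cE\big)^2 .
\end{align*}
Pinsker's inequality and \eqref{eq:zz} give \eqref{eq:tv}.

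The Kullback--Leibler divergence dominates the squared Hellinger distance, so
\[
\Big(\sqrt{\mathbb P(Z'_K\in\cM)}-\sqrt{\mu_{1-\delta}(\cM)}\Big)^2\le\KL(\mathbf X\|Z').
\]
Hence $\mathbb P(Z'_K\in\cM)\le2\mu_{1-\delta}(\cM)+2\,\KL(\mathbf X\|Z')$. Since $2\|M\|^2\le2(6/5)^2<3$, this and \eqref{eq:zz} give \eqref{eq:mem}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fixed}}\label{pf:fixed}

\begin{proof}
Constants here may also depend on $n$ and $d$. By \eqref{eq:odds}, $1-a(t)\asymp t^{2n-1}$ as $t\to0$. By \eqref{eq:cdot}, $|\dot c|\le C\sqrt{-\dot a}$. For small $t$ and $t'\le t$, Cauchy--Schwarz gives
\begin{equation}\label{eq:end}
|c(t')-c(t)|\le C\sqrt{t\,(1-a(t))}\le C\,(1-a(t))^{n/(2n-1)}.
\end{equation}

Let $r=N^{-1/d}$ and $\delta_*=(r/\log N)^{2-1/n}$. For large $N$, choose $1\le j\le K$ with $\delta_*\le1-a_{j-1}\le e\delta_*$. Then $\kappa\asymp\log^{-2}N$ and $\Delta_j\asymp\kappa\delta_*\gg r^2$. By \eqref{eq:end}, the points $c_{j-1},\dots,c_K$ are within $Cr/\log N$ of each other. With \eqref{eq:double}, this shows that
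\[
b:=c_K\cdot(c_j-c_{j-1})\ge\tfrac12\Delta_j-Cr^2\ge\tfrac13\Delta_j .
\]
Let $\pi(z)$ be the training point nearest to $z$. Set $\hg=0$ at every level except $a_{j-1}$, and there set
\[
\hg(z,a_{j-1})=b^{-1}\,(\pi(z)-z)\,\mathbf 1\{d_1(z)\le r\log N\}.
\]
Since $g=0$,
\[
\varepsilon^2\le9\,r^2\log^2N/\Delta_j\le C\,r^{1/n}\log^6N .
\]

The point $V=Z_{j-1}=c_{j-1}\cdot\zeta$ has law $\cN(0,a_{j-1}I_d)$ and is independent of the training set. By the Poisson limit for the training points near $V$, the pair $(d_1(V),d_2(V))/r$ converges in law to a pair $(D_1,D_2)$. Almost surely $0<D_1<D_2<\infty$, and $(D_1/D_2)^d$ is uniform on $[0,1]$. The indicator in $\hg$ thus equals one with probability tending to one, and in that case
\[
Z_K=c_K\cdot\zeta+\pi(V)-V=\pi(V)+(c_K-c_{j-1})\cdot\zeta .
\]
The last term is $O_{\mathbb P}(r/\log N)$. Every other training point is at distance at least $d_2(V)-d_1(V)$ from $\pi(V)$. Hence $d_1(Z_K)/d_2(Z_K)\to0$ in probability, which proves the first claim.

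At order $\lceil\log^{20}N\rceil$ we have $\theta=o(1/\log N)$, while $\cE=O(\log N)$. By \eqref{eq:tv}, the output is within $o(1)$ of $\cN(0,(1-\delta)I_d)$ in total variation, uniformly over training sets. The same Poisson limit shows that an independent point with this law, or with law $\cN(0,I_d)$, falls in $\cM$ with probability tending to $\tau^d$.
\end{proof}

\end{document}
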